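\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newcommand{\Lff}{L_{\mathit{ff}}}
\newcommand{\Sweep}{\textnormal{\textsc{Sweep}}}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem Statement}

\title{\bf Simple, Optimal $k$-Leader Selection\\ for One-Dimensional Formations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of choosing at most $k$ leaders in a noisy consensus network of $n$ agents so that the total variance of the followers is smallest. Patterson, McGlohon, and Dyagilev proved that an optimal choice can be found in $O(n^3)$ time in weighted path graphs and in $O(kn^3)$ time in weighted ring graphs. We give a short, self-contained proof of both results. When the nodes are read in order, three running numbers suffice to evaluate any leader set, and a leader resets all of them except the accumulated cost. An exhaustive search can therefore discard all but $O(kn)$ of its candidates. The proof needs no auxiliary digraph, shortest-path routine, or cited inversion algorithm, and it lowers the bound for path graphs to $O(kn^2)$.
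\end{abstract}

\section{Introduction}

We consider leader-follower consensus systems, which model tasks such as keeping vehicles in formation and synchronizing clocks. The \emph{leaders} hold reference values, and the \emph{followers} track them using noisy relative measurements. The \emph{coherence} of the formation is measured by the total steady-state variance of the followers, which depends on where the leaders are placed~\cite{BH06,PB10}. The \emph{$k$-leader selection problem} asks for the best placement of at most $k$ leaders.

In general graphs this problem is NP-hard~\cite{MS12,LPSYZ18}, and it has been approached by convex relaxation~\cite{LFJ14} and by greedy supermodular optimization~\cite{CBP14}. In~\cite{PMD14}, Patterson, McGlohon, and Dyagilev solve it exactly for weighted paths in $O(n^3)$ time and for weighted rings in $O(kn^3)$ time. They split the objective over the segments cut out by the leaders and compute the cost of every possible segment with the tridiagonal inversion method of~\cite{RH91}. These costs become edge weights in one digraph for a path, or in $n$ digraphs of a second kind for a ring. A modified Bellman-Ford algorithm then recovers a minimum-weight path with a bounded number of edges. The extended version~\cite{PMD16} has the same proof and bounds, and we know of no simpler proof in the literature. Closed-form placements were later derived from resistance distances~\cite{PYZ17}, but they do not cover arbitrary weights and arbitrary $k$.

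In this work, we prove both results from a single recurrence, which evaluates a leader set one node at a time. The recurrence does two jobs. It extends a partial solution in constant time, and it shows that of two equally large partial solutions ending in the same leader, only the cheaper one needs to be kept. An exhaustive search pruned by this rule takes $O(kn^2)$ time on a path and $O(kn^3)$ time on a ring. The segment decomposition, the table of segment costs, the two digraph constructions, and the two cited algorithms all become unnecessary.

Our approach combines familiar ideas. That a leader decouples its two sides, and that a ring can be opened by trying each node as a leader, are observations of~\cite{PMD14}. The recurrence comes from the classical Schur complement formula for the inverse of a bordered matrix, which we verify where it is used. The pruning is a form of dynamic programming used in changepoint analysis~\cite{AL89,FL07}, and a related dynamic program selects observations in chain graphical models~\cite{KG09}. Closest in technique are two works on other objectives over tridiagonal matrices. Liu, Fattahi, G\'omez, and K\"u\c{c}\"ukyavuz~\cite{LFGK21} merge forward elimination with a shortest-path computation for quadratic optimization with indicators. Fampa and Lee~\cite{FL26} use the elimination pivots in a dynamic program for the log-determinant. Our recurrence carries the same pivots, together with one further number that accounts for the trace of the inverse.

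Section~\ref{problem.sec} states the problem. Section~\ref{algorithm.sec} contains the algorithms and the entire proof. Section~\ref{example.sec} works through an example, and Section~\ref{conclusion.sec} concludes.

\section{Problem Formulation}\label{problem.sec}

We recall the setting of~\cite{PMD14}.

\subsection{System Model}

The agents are the nodes $V=\{1,\dots,n\}$ of a path or ring $G=(V,E)$, numbered consecutively. The measurement noise on edge $(i,j)$ has an arbitrary intensity $\nu_{ij}>0$. The weighted Laplacian of $G$ is the symmetric matrix $L$ with
\begin{equation}\label{L.eq}
x^{\top}Lx=\sum_{(i,j)\in E}\frac{(x_i-x_j)^2}{\nu_{ij}},
\end{equation}
where each edge is counted once. Given a leader set $S\subseteq V$, we write $\Lff$ for the principal submatrix of $L$ on the followers $V\setminus S$. The form~\eqref{L.eq} vanishes only on constant vectors, so $\Lff$ is positive definite whenever $S\neq\emptyset$.

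\subsection{Performance Measure}

As in~\cite{PMD14}, the total variance of the formation is measured by
\[
R(S)=\tfrac12\tr\bigl(\Lff^{-1}\bigr).
\]
We take the trace of the inverse to be $0$ for an empty matrix and $\infty$ for a singular one. In particular, $R(\emptyset)=\infty$.

\subsection{The $k$-Leader Selection Problem}

\begin{problem}
Given $G$, the numbers $\nu_{ij}$, and an integer $1\le k\le n$, find a set $S\subseteq V$ that minimizes $R(S)$ subject to $|S|\le k$.
\end{problem}

Running times count arithmetic operations and comparisons at unit cost, as they do in~\cite{PMD14}.

\section{Leader Selection Algorithm}\label{algorithm.sec}

One procedure serves both topologies. Its input is a budget $h$, with $0\le h\le N$, and a symmetric tridiagonal $N\times N$ matrix $A$ whose proper principal submatrices are invertible. We write $a_j=A_{jj}$ and $b_j=A_{j-1,j}$, with $b_1=0$, and $[j]=\{1,\dots,j\}$. The \emph{cost} of $S\subseteq[N]$ is the trace of the inverse of the principal submatrix of $A$ on $[N]\setminus S$.

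\subsection{Leader Selection for a Path Graph}

For a path we take $A=L$ and $h=k$, so that the cost of $S$ is $2R(S)$.

To evaluate a set $S$, start from the \emph{state} $(t,p,q)=(0,0,0)$ and update it at nodes $j=1,\dots,N$ by
\begin{equation}\label{update.eq}
(t,p,q)\ \longmapsto\
\begin{cases}
(t,\ 0,\ 0) & \text{if } j\in S,\\[2pt]
(t+g/d,\ 1/d,\ g/d^2) & \text{if } j\notin S,
\end{cases}
\qquad\text{where}\quad
\begin{aligned}
d&=a_j-b_j^2p,\\
g&=1+b_j^2q.
\end{aligned}
\end{equation}
If $j\notin S$ and $d=0$, the new state is taken to be $(\infty,0,0)$.

\begin{lemma}\label{state.lem}
After node $N$, the entry $t$ is the cost of $S$.
\end{lemma}

\begin{proof}
Let $M_j$ be the principal submatrix of $A$ on $[j]\setminus S$. Let $u_j$ be the indicator vector of $j$ on this index set, so that $u_j=0$ if $j\in S$. We show by induction that, as long as $M_j$ is invertible, the state after node $j$ is
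\[
t=\tr\bigl(M_j^{-1}\bigr),\qquad p=u_j^{\top}M_j^{-1}u_j,\qquad q=\bigl\|M_j^{-1}u_j\bigr\|^2 .
\]
For $j=0$, all three are empty sums. If $j\in S$, the claim follows from $M_j=M_{j-1}$ and $u_j=0$. If $j\notin S$, let $M$, $u$, and $(t,p,q)$ be the values after node $j-1$. Since $A$ is tridiagonal,
\[
M_j=\begin{bmatrix}M&b_ju\\ b_ju^{\top}&a_j\end{bmatrix}.
\qquad\text{Put}\qquad
X=\begin{bmatrix}M^{-1}&0\\0&0\end{bmatrix},\qquad
y=\begin{bmatrix}-b_jM^{-1}u\\1\end{bmatrix}.
\]
Multiplying out gives $\|y\|^2=g$, $M_jy=du_j$, and $M_jX=I-u_jy^{\top}$. If $d=0$, then $M_j$ is singular, so $M_j=A$ and the final value $t=\infty$ is correct. Otherwise,
\[
M_j^{-1}=X+yy^{\top}/d .
\]
This matrix has trace $t+g/d$. Its last column $M_j^{-1}u_j=y/d$ has last entry $1/d$ and squared norm $g/d^2$, as~\eqref{update.eq} requires.
\end{proof}

Algorithm~\ref{sweep.alg} builds leader sets from left to right, storing each candidate with its size and its state. Every candidate is continued with $j$ as a follower, but only a cheapest candidate of each size is also continued with $j$ as a leader.

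\begin{algorithm}[ht]
\caption{$\Sweep(A,h)$}\label{sweep.alg}
\begin{algorithmic}
\State $\mathcal C\gets\{\emptyset\}$, where $\emptyset$ has state $(0,0,0)$
\For{$j=1,\dots,N$}
\State For each size $m<h$ that occurs in $\mathcal C$, find a member $T_m$ of size $m$ with the least $t$, say $t_m$
\State Update the state of every member of $\mathcal C$ by the case $j\notin S$ of~\eqref{update.eq}
\State Add each set $T_m\cup\{j\}$ to $\mathcal C$, with state $(t_m,0,0)$
\EndFor
\State \textbf{return} a member of $\mathcal C$ with the least $t$, together with this $t$
\end{algorithmic}
\end{algorithm}

\subsection{Leader Selection for a Ring Graph}

For each node $i$, let $A_i$ be the principal submatrix of $L$ on the nodes $i+1,\dots,n,1,\dots,i-1$, in that order. We run $\Sweep(A_i,k-1)$ and let $S_i$ be the set it returns, written in the original node labels. We output $S_i\cup\{i\}$ for an $i$ whose returned cost is least.

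\subsection{Algorithm Analysis}

\begin{theorem}\label{path.thm}
$\Sweep(A,h)$ finds a set of least cost among those of size at most $h$, in $O((h+1)N^2)$ time. In particular, the $k$-leader selection problem in a weighted path graph with $n$ nodes can be solved in $O(kn^2)$ time, and hence in $O(n^3)$ time.
\end{theorem}

\begin{proof}
Every candidate has size at most $h$ and carries the state given by~\eqref{update.eq}. We claim that after round $j$, the list $\mathcal C$ contains $S\cap[j]$ for some optimal set $S$. For $j=N$, this and Lemma~\ref{state.lem} show that the output is optimal.

The claim holds for $j=0$. Suppose that $S$ is optimal and that $P=S\cap[j-1]$ is in $\mathcal C$ after round $j-1$. If $j\notin S$, then $S\cap[j]=P$ remains in $\mathcal C$. If $j\in S$, then $m=|P|<h$, and the set $S'=T_m\cup(S\setminus P)$ has the same size as $S$. After node $j$, the states of $S'$ and $S$ are $(t_m,0,0)$ and $(t,0,0)$, with $t_m\le t$. The two sets agree beyond $j$, so~\eqref{update.eq} adds the same amounts to their first entries from then on. Thus $S'$ is also optimal, and $S'\cap[j]=T_m\cup\{j\}$ is added to $\mathcal C$. This proves the claim.

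Each of the $N$ rounds adds at most $h$ candidates, so $|\mathcal C|\le 1+hN$. A round makes one pass over $\mathcal C$ to find all the $T_m$, makes another to update the states, and copies at most $h$ sets of size at most $N$. It therefore takes $O((h+1)N)$ time.
\end{proof}

\begin{theorem}\label{ring.thm}
The $k$-leader selection problem in a weighted ring graph with $n$ nodes can be solved in $O(kn^3)$ time.
\end{theorem}

\begin{proof}
Deleting node $i$ leaves a path, so $A_i$ is tridiagonal. It is positive definite, being $\Lff$ for the leader set $\{i\}$. The cost of $S\subseteq V\setminus\{i\}$ with respect to $A_i$ is $2R(S\cup\{i\})$. By Theorem~\ref{path.thm}, $S_i\cup\{i\}$ is therefore a best set of at most $k$ leaders containing $i$, and it is found in $O(kn^2)$ time. An optimal leader set contains some node, so the best of the $n$ results is optimal.
\end{proof}

\section{Computational Example}\label{example.sec}

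Table~\ref{run.tab} shows a complete run on the four-node path with all $\nu_{ij}=1$ and $k=2$. Here $(a_j)=(1,2,2,1)$ and $b_2=b_3=b_4=-1$. At the start of rounds 3 and 4, the cheapest singleton is $\{1\}$, so the sets $\{2,3\}$, $\{2,4\}$, and $\{3,4\}$ are never formed. The output is $\{1,4\}$, with $R=2/3$. The greedy algorithm of~\cite{CBP14} starts with a middle node and ends with $\{2,4\}$ or $\{1,3\}$, for which $R=3/4$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|ccc|c}
Candidate & $j=1$ & $j=2$ & $j=3$ & final $t=2R$\\ \hline
$\emptyset$ & $(1,1,1)$ & $(3,1,2)$ & $(6,1,3)$ & $\infty$\\
$\{1\}$ & $(0,0,0)$ & $(\frac12,\frac12,\frac14)$ & $(\frac43,\frac23,\frac59)$ & $6$\\
$\{2\}$ & & $(1,0,0)$ & $(\frac32,\frac12,\frac14)$ & $4$\\
$\{1,2\}$ & & $(0,0,0)$ & $(\frac12,\frac12,\frac14)$ & $3$\\
$\{3\}$ & & & $(3,0,0)$ & $4$\\
$\{1,3\}$ & & & $(\frac12,0,0)$ & $\frac32$\\
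$\{4\}$ & & & & $6$\\
$\{1,4\}$ & & & & $\frac43$
\end{tabular}
\caption{States $(t,p,q)$ after each round of Algorithm~\ref{sweep.alg}. A blank entry means that the candidate has not yet been formed.}
\label{run.tab}
\end{table}

\section{Conclusion}\label{conclusion.sec}

We have derived the path and ring results of~\cite{PMD14}, for all positive edge weights and all $k$, from one recurrence and one exchange argument. The running times are $O(kn^2)$ for paths and $O(kn^3)$ for rings. The sweep does not use the signs or the row sums of the Laplacian, so it also minimizes the trace of the inverse over deletions of at most $k$ indices from any positive definite tridiagonal matrix. It does rely on the reset at a leader, and so it does not cover leaders that are themselves subject to noise.

\end{document}
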